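\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Central Limit Theorem for\\ Asynchronous Averaged Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Liu's non-asymptotic central limit theorem for asynchronous Q-learning with Polyak--Ruppert averaging, including its explicit dependence on dimension, discounting and exploration. One scalar recursion shows that the iterates track a linear process. The normal approximation then reduces to sums of i.i.d.\ real random variables. The resulting bound is somewhat stronger than the original, the limiting covariance may be singular, and the functional central limit theorem follows as well.
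\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} estimates the optimal action values of a Markov decision process from observed transitions. Its asynchronous version reads a single trajectory and changes one entry of the estimate at a time. It is thus a stochastic approximation (SA) scheme with Markovian noise, whose mean field is a non-smooth contraction in the maximum norm. Finite-sample error bounds for contractive SA and Q-learning can be found in \cite{wainwright,chen20,qu,chen21}.

Inference requires the law of the error, which is asymptotically normal after averaging \cite{polyak}. A functional central limit theorem (CLT) for synchronous Q-learning appears in \cite{li}, and CLT rates for TD learning in \cite{srikant}. Liu \cite{liu25} gave the first non-asymptotic CLT for Q-learning: a Wasserstein bound with explicit problem parameters, of order $K^{-1/6}$ after $K$ steps. Rubtsov et al.\ \cite{rubtsov} obtained this order over hyper-rectangles. Liu \cite{liu26} then reached the sharp Wasserstein order $K^{-1/4}$, assuming a positive definite covariance and leaving the problem parameters inside the constant. All three proofs rest on a moment bound for the last iterate and on normal approximation for vector-valued martingales. The two Wasserstein proofs also estimate the matrix weights produced by averaging, and their increments.

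We reprove the theorem of \cite{liu25} without these three ingredients and without its upper and lower bounding processes. We do not pursue the sharper order of \cite{liu26}. The main point is to evaluate the Bellman nonlinearity at a \emph{linear} process, rather than at the iterate. Contraction then disposes of the initial condition, the nonlinearity and the Markovian noise in a single induction. The only normal approximation result that we quote is the scalar i.i.d.\ Berry--Esseen inequality in $L^1$.

The individual tools are known. Comparison with a linear recursion goes back to \cite{polyak} and is used for Q-learning in \cite{wainwright,rubtsov}. Summation by parts is used for averaging in \cite{bach}. Smooth $\ell_q$-based Lyapunov functions appear in \cite{chen20,chen21}, the Poisson corrector in \cite{bmp}, and their combination in \cite{haque}. Liu \cite{liu26} records that the noise at the fixed point is a martingale difference with diagonal covariance. We also use a total variance bound in the manner of \cite{azar}, the John--Nirenberg stopping argument \cite{garsia}, and the construction of a Markov chain from independent lists of successors \cite{bill61}.

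\section{Preliminaries}\label{sec:pre}

Consider a finite Markov decision process $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with rewards $r(s,a)\in[0,1]$ and $\gamma\in[0,1)$. We write $x=(s,a)$ for a state--action pair and $e_x$ for its basis vector, and set
\[
d=|\mathcal S||\mathcal A|,\qquad H=(1-\gamma)^{-1},\qquad \ell=1+\log d .
\]
The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm. Inequalities and squares of vectors are entrywise. The optimal Q-function $Q^*\in[0,H]^d$ solves $Q^*=r+\gamma PV^*$, where $V^*(s)=\max_aQ^*(s,a)$. For a policy $\pi$, put $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$ and $P^\pi Q=P(\pi Q)$. An optimal policy is one that uses only maximizers of $Q^*(s,\cdot)$. Both of our assumptions are those of \cite{liu25}.

\begin{assumption}\label{asm:margin}
There are an optimal policy $\pi^*$ and $L>0$ such that $\|(P^\pi-P^{\pi^*})(Q-Q^*)\|\le L\|Q-Q^*\|^2$ for all $Q\in\R^d$, where $\pi$ is the greedy policy of $Q$.
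\end{assumption}

A stationary behavior policy generates the transitions $y_k=(x_k,s_{k+1})$, where $x_k=(s_k,a_k)$. Let $\cF_k=\sigma(y_0,\dots,y_k)$. For $y=(x,s')$ define
\[
\Gamma(Q,y)=r(x)+\gamma\max_aQ(s',a)-Q(x),\qquad F(Q,y)=Q+\Gamma(Q,y)e_x .
\]
Starting from a fixed $Q_0$ with $\|Q_0\|\le H$, the algorithm is
\[
Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kF(Q_k,y_k),\qquad \alpha_k=\alpha(k+b)^{-\beta},
\]
where $\alpha,b>0$ and $\beta\in(1/2,1)$ are arbitrary.

\begin{assumption}\label{asm:chain}
The finite Markov chain $(y_k)$ is irreducible and aperiodic.
\end{assumption}

Let $\tilde S$, $\tilde P$ and $\tilde\mu$ be its state space, kernel and stationary law. The law of $y_0$ is arbitrary. Let $p(x)$ be the stationary probability of the pair $x$. As in \cite{liu25}, every pair is visited, and we set
\[
\rho=\min_xp(x)>0,\qquad \lambda=\rho(1-\gamma),\qquad D=\operatorname{diag}(p),\qquad A=D(I-\gamma P^{\pi^*}).
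\]
Note that $d\le1/\rho\le1/\lambda$. The numbers $\delta_t=\max_y\|\tilde P^t(y,\cdot)-\tilde\mu\|_1$ decay geometrically, so $\tau=1+\sum_{t\ge0}\delta_t$ is finite. Every scalar or vector function $f$ on $\tilde S$ satisfies
\begin{equation}\label{eq:mix}
\|\tilde P^tf(y)-\tilde\mu f\|\le\delta_t\max_{y'}\|f(y')\| .
\end{equation}
\emph{Throughout, $C$ denotes constants that depend only on $\alpha,b,\beta,L,\tau$.} These quantities are also suppressed by the $O$ notation of \cite{liu25}. The next lemma lists standard facts about the update and its mean $\bar F(Q)=\E_{y\sim\tilde\mu}F(Q,y)$.

\begin{lemma}\label{lem:basic}
\textup{(i)} $F(\cdot,y)$ is $1$-Lipschitz and $\bar F$ is $(1-\lambda)$-Lipschitz.
\textup{(ii)} $A^{-1}\ge0$ and $\|A^{-1}\|\le1/\lambda$. For $u\in[0,1]$, we have $I-uA\ge0$ and $\|I-uA\|\le1-\lambda u$.
\textup{(iii)} $\|Q_k\|\le CH$ and $\|Q_{k+1}-Q_k\|\le CH\alpha_k$.
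\end{lemma}

\begin{proof}
Parts (i) and (ii) are read off from the definitions and the formulas
\[
\bar F(Q)=(I-D)Q+D\big(r+\gamma P\max_aQ(\cdot,a)\big),\qquad A^{-1}=\sum_{t\ge0}(\gamma P^{\pi^*})^tD^{-1}.
\]
For (iii), $\max(\|Q_k\|,H)$ does not increase at a step with $\alpha_k\le1$. There are at most $C$ other steps, and each multiplies it by at most $2\alpha_0$.
\end{proof}

\section{Main Results}

We state the non-asymptotic CLT, outline its proof, and then state the functional CLT. Here $\cW_1$ is the 1-Wasserstein distance with Euclidean cost.

\subsection{Non-Asymptotic Central Limit Theorem}

Let $\Delta_k=Q_k-Q^*$. In \cite{liu25}, $\Sigma$ is the stationary covariance of $X(y_1)-\tilde PX(y_0)$, where $X$ solves the Poisson equation
\[
X-\tilde PX=\xi,\qquad \xi(y):=F(Q^*,y)-Q^*=\Gamma(Q^*,y)e_x .
\]
Now $\Gamma(Q^*,y_k)=\gamma\big(V^*(s_{k+1})-PV^*(x_k)\big)$ is bounded by $H$ in absolute value. Given $\cF_{k-1}$ and $x_k$, it has mean zero and variance $\sigma^2(x_k)$, where $\sigma^2=\gamma^2P(V^*)^2-(\gamma PV^*)^2$. Hence $\tilde P\xi=0$, so $X=\xi$ up to an irrelevant additive constant, and
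\[
\Sigma=\operatorname{diag}\big(p(x)\sigma^2(x)\big).
\]
The limit in the CLT is $\tilde\cN=(A^{-1}\Sigma A^{-\top})^{1/2}\cN(0,I)$.

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{asm:margin} and \ref{asm:chain}, for every $K\ge1$,
\[
\cW_1\Big(K^{-\frac12}\sum_{k=1}^K\Delta_k,\ \tilde\cN\Big)
\le\frac{C\ell^4\sqrt d}{\rho(1-\gamma)^2\sqrt K}
\Big(\lambda^{1-\frac2\beta}+\lambda^{-\frac{\beta}{1-\beta}}+K^{\frac\beta2}+dK^{\frac14}+K^{1-\beta}\Big).
\]
\end{theorem}

The bound stated in \cite{liu25} is
\[
\frac{\sqrt d}{\rho(1-\gamma)^2\sqrt K}\;
\tilde O\Big(\lambda^{-\frac{2-\beta}{1-\beta}}+\lambda^{-1}K^{\frac\beta2}+K^{1-\beta}+\rho^{-1}\lambda^{-\beta}K^{\frac{1-\beta}2}\Big).
\]
Theorem \ref{thm:clt} implies it, even without its last term. Indeed, $\frac2\beta-1<3<\frac{2-\beta}{1-\beta}$ and $\frac\beta{1-\beta}<\frac{2-\beta}{1-\beta}$, while $K^{\beta/2}+dK^{1/4}\le2\lambda^{-1}K^{\beta/2}$. Substituting $\beta=2/3$ improves the corollary of \cite{liu25} by a factor $\rho(1-\gamma)$.

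\begin{corollary}
If in addition $\beta=2/3$ and $K\ge\lambda^{-12}$, the distance in Theorem \ref{thm:clt} is at most $C\ell^4\sqrt d\,\rho^{-1}(1-\gamma)^{-2}K^{-1/6}$.
\end{corollary}

The proof in \cite{liu25} takes from \cite{chen21} a mean-square error of order $1/k$ for the last iterate. For polynomial stepsizes, the bound in \cite{chen21} has order $k^{-\beta}\log k$. Our proof uses neither estimate.

\subsection{Proof Sketch of Theorem \ref{thm:clt}}

\paragraph{Step 1: Tracking a Linear Process}
After a burn-in, let $W_{k+1}=(I-\alpha_kA)W_k+\alpha_k\xi(y_k)$. This process has size about $H\sqrt{\alpha_k}$, and Assumption \ref{asm:margin} makes $\bar F$ affine within distance $\rho/(2L)$ of $Q^*$. So $Q^*+W_k$ rarely leaves the affine region once $\alpha_k\ll\lambda^2$. A one-step contraction inequality then shows that $\Delta_k-W_k$ has order $\alpha_k$.

\paragraph{Step 2: Summing by Parts}
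Dividing the recursion for $W_k$ by $\alpha_k$ and summing gives $\sum_kW_k=A^{-1}\sum_k\xi(y_k)$, up to an error of order $K^{\beta/2}$.

\paragraph{Step 3: Reducing to Independent Scalar Sums}
Coordinate $x$ of $\sum_k\xi(y_k)$ receives one i.i.d.\ term at each visit to $x$. Replacing the number of visits by $\lceil Kp(x)\rceil$ costs order $K^{1/4}$ and makes the coordinates independent.

\subsection{Functional Central Limit Theorem}

The same estimates recover the second theorem of \cite{liu25}.

\begin{theorem}\label{thm:fclt}
Under Assumptions \ref{asm:margin} and \ref{asm:chain}, the process $t\mapsto K^{-1/2}\sum_{k=1}^{\lfloor tK\rfloor}\Delta_k$ converges weakly in the Skorokhod space $\mathcal D[0,1]$ to $(A^{-1}\Sigma A^{-\top})^{1/2}\mathbf B$, where $\mathbf B$ is a standard Brownian motion in $\R^d$.
\end{theorem}

\section{Conclusion}

The non-asymptotic CLT for asynchronous averaged Q-learning, with its explicit parameters, follows from one contraction recursion, a summation by parts and a scalar normal approximation. The summation by parts is what limits the order to $K^{-1/6}$. It would be interesting to reach the order $K^{-1/4}$ of \cite{liu26} by an equally short argument with explicit parameters.

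\appendix

\section{Proof of Theorem \ref{thm:clt}}

Let the burn-in time $m$ be the least positive integer such that
\begin{equation}\label{eq:burn}
\sqrt{\alpha_m}\le\frac{\lambda}{32\tau\ell}\qquad\text{and}\qquad (m+b)\alpha_m\ge\frac{32}\lambda .
\end{equation}
Solving these inequalities gives
\begin{equation}\label{eq:m}
\lambda^{-2}\le Cm,\qquad m\le C\ell^4\big(\lambda^{-2/\beta}+\lambda^{-1/(1-\beta)}\big).
\end{equation}
Both inequalities in \eqref{eq:burn} persist for $k\ge m$. Since $\alpha_{k+1}/\alpha_k\ge1-1/(k+b)$, it follows that
\begin{equation}\label{eq:slow}
(1-\lambda\alpha_k/32)\,\alpha_k\le\alpha_{k+1}\le\alpha_k\le1/\tau\qquad(k\ge m).
\end{equation}
Define the linear process by $W_k=0$ for $k\le m$ and
\begin{equation}\label{eq:W}
W_{k+1}=(I-\alpha_kA)W_k+\alpha_k\xi(y_k)\qquad(k\ge m).
\end{equation}
Let $\varphi(w)=\bar F(Q^*+w)-Q^*-(I-A)w$ be the linearization error. Lemmas \ref{lem:gap} and \ref{lem:W}, proved directly in Appendix \ref{app:support}, give
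\begin{equation}\label{eq:two}
\|\varphi(w)\|\le C\rho^{-3}\|w\|^4,\qquad \big(\E\|W_k\|^8\big)^{1/8}\le C\ell H\sqrt{\alpha_k}.
\end{equation}

\subsection{Tracking the Linear Process}

\begin{lemma}\label{lem:track}
For every $K\ge1$, we have $\sum_{k=1}^K\E\|\Delta_k-W_k\|\le CH\big(m+\ell^2K^{1-\beta}/\lambda\big)$.
\end{lemma}

\begin{proof}
It suffices to prove that
\begin{equation}\label{eq:goal}
\E\|\Delta_k-W_k\|\le Cv_k\quad(k\ge m),\qquad\text{where } v_k=H\Big(\frac{\ell^2\alpha_k}\lambda+\frac{\alpha_k^2}{\alpha_m^2}\Big).
\end{equation}
Indeed, each term with $k<m$ is at most $CH$, and $\sum_{k\ge m}\alpha_k^2/\alpha_m^2\le1+\frac{m+b}{2\beta-1}\le Cm$.

\medskip\noindent\textbf{The recursion.}
Let $f(Q,y)=F(Q,y)-\bar F(Q)-\xi(y)$. For $k\ge m$, subtracting \eqref{eq:W} from the Q-learning update gives
\begin{equation}\label{eq:diff}
\Delta_{k+1}-W_{k+1}=(1-\alpha_k)(\Delta_k-W_k)+\alpha_k\big[\bar F(Q_k)-\bar F(Q^*+W_k)\big]+\alpha_k\varphi(W_k)+\alpha_kf(Q_k,y_k).
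\end{equation}
The function $f$ has $\tilde\mu$-mean zero, is $2$-Lipschitz in $Q$, and vanishes at $Q=Q^*$. Put $h=\sum_{t\ge0}\tilde P^tf$, with $\tilde P$ acting on the variable $y$. By \eqref{eq:mix}, $h$ is $2\tau$-Lipschitz in $Q$, vanishes at $Q^*$, and satisfies $f=h-\tilde Ph$. Define
\[
Z_k=\Delta_k-W_k+\alpha_kh(Q_k,y_k),\qquad \bar Z_{k+1}=\E[Z_{k+1}\mid\cF_k].
\]
The correction $\alpha_kh(Q_k,y_k)$ has norm at most $CH\alpha_k$. Since $Q_{k+1}$ and $W_{k+1}$ are $\cF_k$-measurable, \eqref{eq:diff} yields
\begin{equation}\label{eq:drift}
\bar Z_{k+1}=(1-\alpha_k)Z_k+\alpha_k\big[\bar F(Q_k)-\bar F(Q^*+W_k)\big]+\alpha_k\varphi(W_k)+R_k,
\end{equation}
where
\[
R_k=\alpha_k^2h(Q_k,y_k)+\alpha_{k+1}\tilde Ph(Q_{k+1},y_k)-\alpha_k\tilde Ph(Q_k,y_k).
\]
Lemma \ref{lem:basic}(iii) and $0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2$ give $\|R_k\|\le CH\alpha_k^2$.

\medskip\noindent\textbf{The norm.}
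Take $q=2\ell/\lambda\ge2$, so that $\|u\|\le\|u\|_q\le e^{\lambda/2}\|u\|\le2\|u\|$. Set $z_k^2=\E\|Z_k\|_q^2$. The function $\psi=\|\cdot\|_q^2$ satisfies
\[
\psi(u+w)\le\psi(u)+\langle\nabla\psi(u),w\rangle+(q-1)\psi(w)\qquad(u,w\in\R^d);
\]
see \cite[Example 5.11]{beck}. With $u=\bar Z_{k+1}$ and $w=Z_{k+1}-\bar Z_{k+1}$, the middle term has mean zero. Thus
\begin{equation}\label{eq:smooth}
z_{k+1}^2\le\E\|\bar Z_{k+1}\|_q^2+q\,\E\|Z_{k+1}-\bar Z_{k+1}\|_q^2 .
\end{equation}

\medskip\noindent\textbf{Bounding the first term.}
Since $e^{\lambda/2}(1-\lambda)\le1-\lambda/2$, the bracket in \eqref{eq:drift} has $q$-norm at most $(1-\lambda/2)\|Z_k\|_q+CH\alpha_k$. Hence
\[
\|\bar Z_{k+1}\|_q\le(1-\lambda\alpha_k/2)\|Z_k\|_q+C\alpha_k\big(H\alpha_k+\|\varphi(W_k)\|\big).
\]
Here $H\alpha_k\le\lambda v_k$. By \eqref{eq:two} and $\alpha_m\le\lambda^2/\ell^2$, we also have
\[
\big(\E\|\varphi(W_k)\|^2\big)^{1/2}\le C\rho^{-3}\ell^4H^4\alpha_k^2=C\lambda H\,(\ell^2\alpha_k/\lambda^2)^2\le C\lambda v_k .
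\]
Convexity of the square, with weights $1-\lambda\alpha_k/2$ and $\lambda\alpha_k/2$, now gives
\[
\E\|\bar Z_{k+1}\|_q^2\le(1-\lambda\alpha_k/2)z_k^2+C\lambda\alpha_kv_k^2 .
\]

\medskip\noindent\textbf{Bounding the second term.}
We have $Z_{k+1}-\bar Z_{k+1}=\alpha_{k+1}\big(h(Q_{k+1},y_{k+1})-\tilde Ph(Q_{k+1},y_k)\big)$. Because $h$ vanishes at $Q^*$, the $q$-norm of this vector is at most
\[
8\tau\alpha_k\|\Delta_{k+1}\|\le8\tau\alpha_k\big(\|Z_k\|_q+\|W_k\|+CH\alpha_k\big).
\]
By \eqref{eq:two} and then \eqref{eq:burn},
\[
q\,\E\|Z_{k+1}-\bar Z_{k+1}\|_q^2\le\frac{256\tau^2\ell\alpha_k^2}\lambda\big(z_k^2+C\ell^2H^2\alpha_k\big)\le\frac{\lambda\alpha_k}4z_k^2+C\lambda\alpha_kv_k^2 .
\]

\medskip\noindent\textbf{Induction.}
Inserting both bounds into \eqref{eq:smooth}, we get
\[
z_{k+1}^2\le(1-\lambda\alpha_k/4)z_k^2+C_1\lambda\alpha_kv_k^2 .
\]
Since $z_m\le CH\le Cv_m$, we may choose a constant $C_2\ge8C_1$ with $z_m^2\le C_2v_m^2$. By \eqref{eq:slow},
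\[
v_{k+1}^2\ge(1-\lambda\alpha_k/32)^4v_k^2\ge(1-\lambda\alpha_k/8)v_k^2 .
\]
So $z_k^2\le C_2v_k^2$ for all $k\ge m$, by induction. As $\E\|\Delta_k-W_k\|\le z_k+CH\alpha_k$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
Let $M_K=\sum_{k=1}^K\xi(y_k)$. For $k\ge m$, equation \eqref{eq:W} reads $AW_k=\xi(y_k)-(W_{k+1}-W_k)/\alpha_k$. Summing by parts, and using $W_k=0$ for $k\le m$, we obtain for every $K\ge1$
\begin{equation}\label{eq:abel}
\begin{split}
\sum_{k=1}^K\Delta_k-A^{-1}M_K={}&\sum_{k=1}^K(\Delta_k-W_k)\\
&+A^{-1}\Big[\sum_{k=1}^K\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)W_k-\frac{W_{K+1}}{\alpha_K}-M_{\min(K,m-1)}\Big].
\end{split}
\end{equation}
Note that $(\alpha_k^{-1}-\alpha_{k-1}^{-1})\sqrt{\alpha_k}\le2(\alpha_k^{-1/2}-\alpha_{k-1}^{-1/2})$. By \eqref{eq:two}, the expected norms of the $W$-terms in the bracket therefore add up to at most $C\ell H\alpha_K^{-1/2}\le C\ell HK^{\beta/2}$. Orthogonality of martingale increments and \eqref{eq:m} give $\E\|M_{\min(K,m-1)}\|\le H\sqrt m\le C\lambda Hm$.

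Let $G$ be the Gaussian vector of Lemma \ref{lem:gauss} below. Then $K^{-1/2}A^{-1}G$ has the law of $\tilde\cN$. Lemma \ref{lem:track} and $\|A^{-1}\|\le1/\lambda$ give
\[
\E\Big\|\sum_{k=1}^K\Delta_k-A^{-1}G\Big\|\le\frac{CH}\lambda\Big(\lambda m+\ell^2K^{1-\beta}+\ell K^{\beta/2}+dK^{1/4}\Big).
\]
The theorem follows from $\|\cdot\|_2\le\sqrt d\,\|\cdot\|$, the bound on $m$ in \eqref{eq:m}, and $H/\lambda=\rho^{-1}(1-\gamma)^{-2}$.
\end{proof}

\subsection{Normal Approximation of the Noise}

We use the $L^1$ Berry--Esseen inequality \cite{goldstein}. It states that i.i.d.\ real random variables $\varepsilon_i$ with mean zero and variance $\sigma^2\in(0,\infty)$ satisfy
\begin{equation}\label{eq:BE}
\cW_1\big(\varepsilon_1+\dots+\varepsilon_n,\ \cN(0,n\sigma^2)\big)\le\E|\varepsilon_1|^3/\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
$M_K$ can be coupled with $G\sim\cN(0,K\Sigma)$ so that $\E\|M_K-G\|\le CdHK^{1/4}$.
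\end{lemma}

\begin{proof}
Draw independent states $s'_{x,i}\sim P(\cdot|x)$ for all pairs $x$ and all $i\ge1$. Generate $y_0$ and the actions from further independent randomness. When $k\ge1$ is the $i$th positive time with $x_k=x$, set $s_{k+1}=s'_{x,i}$. The resulting trajectory has the correct law.

Put $\varepsilon_{x,i}=\Gamma(Q^*,(x,s'_{x,i}))$ and $N_x=\#\{1\le k\le K:x_k=x\}$. Then $M_K(x)=\sum_{i\le N_x}\varepsilon_{x,i}$. We compare this sum with $U_x=\sum_{i\le n_x}\varepsilon_{x,i}$, where $n_x=\lceil Kp(x)\rceil$.

The event $\{N_x\ge i\}$ is decided without reading $(s'_{x,j})_{j\ge i}$. So the variables $(\mathbf 1\{i\le N_x\}-\mathbf 1\{i\le n_x\})\varepsilon_{x,i}$ are martingale differences in $i$, and
\[
\E\big(M_K(x)-U_x\big)^2=\sigma^2(x)\,\E|N_x-n_x|\le H^2\big(\sqrt{2\tau K}+1\big).
\]
The last step uses $\E(N_x-Kp(x))^2\le2\tau K$, which follows by expanding the square and applying \eqref{eq:mix} to $\mathbf 1\{x_k=x\}-p(x)$.

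Since $|\varepsilon_{x,i}|\le H$, inequality \eqref{eq:BE} puts $U_x$ within distance $H$ of $\cN(0,n_x\sigma^2(x))$. This holds trivially if $\sigma(x)=0$. Changing the variance to $Kp(x)\sigma^2(x)$ costs at most $H$ more. The $U_x$ are independent, so they can be coupled with independent $G(x)\sim\cN(0,Kp(x)\sigma^2(x))$ such that $\E|U_x-G(x)|\le2H$. Summing the errors over $x$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:fclt}}

\begin{proof}
Apply \eqref{eq:abel} with each $n\le K$ in place of $K$. The two sums on the right are dominated by the sums of the norms of their terms up to $K$. We showed that these have expectation $o(\sqrt K)$. Also $\|M_{\min(n,m-1)}\|\le Hm$. By Lemma \ref{lem:W} and a union bound, $\max_{n\le K}\|W_{n+1}\|/\alpha_n=O(K^{\beta/2}\log K)$ with probability tending to one. Hence
\[
K^{-1/2}\max_{n\le K}\Big\|\sum_{k=1}^n\Delta_k-A^{-1}M_n\Big\|\to0\quad\text{in probability}.
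\]
In the construction of Lemma \ref{lem:gauss}, Donsker's theorem shows that the processes $K^{-1/2}\sum_{i\le tK}\varepsilon_{x,i}$ converge jointly to $\sigma(x)\mathbf B_x(t)$. By the ergodic theorem, the number of visits to $x$ up to time $tK$, divided by $K$, tends almost surely to $p(x)t$, uniformly on $[0,1]$. A random change of time \cite[Section 14]{bill99} shows that $K^{-1/2}M_{\lfloor tK\rfloor}$ converges weakly to $(\sigma(x)\mathbf B_x(p(x)t))_x$. This process has the law of $\Sigma^{1/2}\mathbf B$, and multiplying by $A^{-1}$ gives the claim.
\end{proof}

\section{Supporting Lemmas}\label{app:support}

It remains to prove the two estimates in \eqref{eq:two}. A positive action gap is known to imply Assumption \ref{asm:margin} \cite{li}. The first lemma rests on a quantitative converse.

\begin{lemma}\label{lem:gap}
For all $w\in\R^d$, we have $\|\varphi(w)\|\le16(L/\rho)^3\|w\|^4$.
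\end{lemma}

\begin{proof}
Fix $(s,a)$ with $\pi^*(a|s)<1$, and let $g=V^*(s)-Q^*(s,a)\ge0$. Stationarity gives
\[
\max_xP(s|x)\ge\sum_xp(x)P(s|x)=\sum_{a'}p(s,a')\ge\rho .
\]
For $t>g$, the greedy action of $Q=Q^*+te_{(s,a)}$ at $s$ is $a$. Assumption \ref{asm:margin} then gives $\rho t(1-\pi^*(a|s))\le Lt^2$. Letting $t\downarrow g$, we get $g\ge\rho(1-\pi^*(a|s))/L>0$. Thus $a$ is suboptimal, so $\pi^*(a|s)=0$ and $g\ge\rho/L$.

Consequently $\pi^*$ is deterministic, and it is greedy for $Q^*+w$ whenever $\|w\|\le\rho/(2L)$. For such $w$,
\[
\varphi(w)=\gamma DP\big[\max_a(Q^*+w)(\cdot,a)-\pi^*(Q^*+w)\big]
\]
vanishes. For all other $w$, the same formula gives $\|\varphi(w)\|\le2\|w\|\le2\|w\|\,(2L\|w\|/\rho)^3$.
\end{proof}

\begin{lemma}\label{lem:W}
For all integers $k,n\ge0$, we have $\mathbb P\big(\|W_k\|\ge9nH\sqrt{\alpha_k}\big)\le d\,4^{-n}$. In particular, $(\E\|W_k\|^8)^{1/8}\le C\ell H\sqrt{\alpha_k}$.
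\end{lemma}

\begin{proof}
Fix $k>m$ and a pair $x$. Let $\Phi_j=\prod_{i=j}^{k-1}(I-\alpha_iA)$, and let $c_j$ be row $x$ of $\alpha_j\Phi_{j+1}$. Then $W_k(x)$ is the final value of the martingale
\[
Y_i=\sum_{j=m}^ic_j(x_j)\,\Gamma(Q^*,y_j),\qquad m-1\le i\le k-1 .
\]
We need three entrywise bounds:
\[
0\le c_j\le2\alpha_k,\qquad \sum_{j=m}^{k-1}c_j\le A^{-1}(x,\cdot),\qquad A^{-1}D\sigma^2\le2H^2 .
\]
The first follows from Lemma \ref{lem:basic}(ii), because \eqref{eq:slow} gives $1-\lambda\alpha_i\le\alpha_{i+1}/\alpha_i$ and $\alpha_j\le2\alpha_{j+1}$. The second follows from the telescoping sum $\sum_j\alpha_j\Phi_{j+1}=A^{-1}-\Phi_mA^{-1}$. For the third, apply the nonnegative matrix $A^{-1}D=(I-\gamma P^{\pi^*})^{-1}$ to
\[
\sigma^2=\gamma^2P^{\pi^*}(Q^*)^2-(Q^*-r)^2\le2H\mathbf 1-(I-\gamma P^{\pi^*})(Q^*)^2 .
\]
Set $B=3H\sqrt{\alpha_k}$. These bounds, \eqref{eq:mix} and $\tau\alpha_k\le1$ show that for every $i$,
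\[
\E\big[(Y_{k-1}-Y_i)^2\mid\cF_i\big]=\sum_{j=i+1}^{k-1}\E\big[c_j(x_j)^2\sigma^2(x_j)\mid\cF_i\big]
\le2\alpha_k(A^{-1}D\sigma^2)(x)+4\tau\alpha_k^2H^2\le B^2 .
\]
The increments of $Y$ are at most $2\alpha_kH\le B$ in absolute value. So when $|Y|$ first reaches level $3Bn$, it is at most $3Bn+B$. To reach level $3B(n+1)$, the martingale must then move by at least $2B$. By Kolmogorov's maximal inequality, this has conditional probability at most $1/4$. Hence $\mathbb P(|W_k(x)|\ge3Bn)\le4^{-n}$. A union bound over $x$ gives the tail estimate, and integrating it gives the moment bound.
\end{proof}

\end{document}
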